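# Retraining on Self-Generated Labels at the Oracle Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification when a fraction $\alpha$ of each new batch is labeled by the previously deployed classifier, and the learner cannot tell which labels these are. For VC dimension $d$ and $t$ batches of size $n$, the best known error bound is $\tilde O(\sqrt{d/((1-\alpha)nt)})$ (Amin et al., 2026). It requires realizable data and a known $\alpha$. We determine the minimax rates without knowledge of $\alpha$. They are $d/m$ for realizable data and $\sqrt{d/m}$ for agnostic data, where $m$ is the expected number of real labels. Up to absolute constants, an oracle that marks every synthetic label would not help. Our learners regularize retraining with a negative weight on the distance to the deployed model.

## 1 Introduction

The predictions of a deployed classifier often return as training labels for its successor. Machine-labeled records are published and scraped, and annotators accept the labels a model suggests. These labels rarely carry a mark of their origin, so a learner can end up confirming its own mistakes.

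Let $P$ be a distribution of pairs $(x,y^*)\in\mathcal X\times\{0,1\}$, and let $\mathcal F$ be a class of classifiers with VC dimension $d\ge1$. The risk, excess risk and disagreement are
$$L(f)=P(f(x)\ne y^*),\qquad \mathcal E(f)=L(f)-\inf_{\mathcal F}L,\qquad R(f,g)=P(f(x)\ne g(x)).$$
Suppose that deploying $g$ replaces each label by $g(x)$ with probability $\alpha$. The resulting distribution $\mathcal D(g)$ is a *performative* shift (Perdomo et al., 2020), and retraining on it minimizes
$$\Pr_{(x,y)\sim\mathcal D(g)}(f(x)\neq y)=(1-\alpha)L(f)+\alpha R(f,g).\tag{1}$$
Setting $f=g$ shows that, for $\alpha<1$, the performatively optimal classifiers are the minimizers of $L$. The fixed points of retraining can be far worse. Since $L(g)-L(f)\le R(f,g)$, *every* $g\in\mathcal F$ is a fixed point once $\alpha\ge1/2$.

Amin et al. (2026) introduced this learning problem and showed that repeated empirical risk minimization (ERM) can stall. For realizable data they gave two consistent learners. One does not use $\alpha$ and has error $\tilde O(t^{-1/4})$ after $t$ rounds. The other uses $\alpha$ and has error $\tilde O(\sqrt{d/((1-\alpha)nt)})$. This leaves three questions open. What is the optimal rate? Can it be attained without knowing $\alpha$? What happens for agnostic data?

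We answer all three using an idea of Kabra and Patel (2024). They showed, for the squared loss under linear shifts, that a regularizer with a suitable weight moves the fixed point of retraining onto the performative optimum. In (1), the shift is itself a proximal regularizer, so the correcting weight is $-\alpha$. The difficulty is to choose the weight when $\alpha$ is unknown, while keeping the deployed model accurate in every round.

## 2 Real Labels Limit Every Learner

We use the process of Amin et al. (2026), extended to arbitrary $P$ and to rates that may change over time.

**Definition 2.1 (Self-labeling process).** Fix rates $\alpha_1,\alpha_2,\ldots\in[0,1]$, and put $p_0=1$ and $p_t=1-\alpha_t$. Round $t\ge0$ draws $n$ independent pairs $(x,y^*)\sim P$. Each pair is independently *real* with probability $p_t$. The learner sees $(x,y)$, where $y=y^*$ for real pairs and $y=f_{t-1}(x)$ otherwise. It then uses all data so far, and possibly private coins, to choose the classifier $f_t:\mathcal X\to\{0,1\}$ deployed in round $t+1$.

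The expected number of real labels through round $t$ is
$$m_t=n\sum_{s=0}^tp_s .$$
For a constant rate $\alpha$, this is $n+(1-\alpha)nt$. We call $P$ *realizable* if $L(f^*)=0$ for some $f^*\in\mathcal F$. A *visible mistake* is an example whose label differs from the deployed model's prediction. Such an example must be real.

Throughout, $C$ denotes an absolute constant that may change between lines. To avoid measurability issues, we take $\mathcal F$ countable and break ties by a fixed order. Classical arguments give the following benchmark.

**Theorem 2.2 (Oracle lower bounds).** *Let $d\ge2$, and fix the rates and $t$. Consider any learner, even one that is told the rates, the law of $x$, and which examples are real. Then:*

1. *For some realizable $P$, $\ \mathbb E L(f_t)\ge\frac1{16}\min\{1,d/m_t\}$.*
2. *For some $P$, $\ \mathbb E\,\mathcal E(f_t)\ge\frac1{16}\min\{1,\sqrt{d/m_t}\}$.*

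Before matching these bounds, we describe two obstacles that an unknown rate creates.

## 3 An Unknown Rate Cannot Be Read Off One Model

While $g$ is deployed, visible mistakes occur with probability $(1-\alpha)L(g)$. Few mistakes can therefore indicate either a good model or heavy contamination. This ambiguity already matters in the *one-point problem*, where $\mathcal X$ is a singleton, $\mathcal F=\{0,1\}$, and $q=P(y^*=1)$.

**Theorem 3.1 (Constant rate, unending exploration).** *In the one-point problem, suppose a learner that is not told $\alpha$ satisfies $\mathbb E\,\mathcal E(f_t)\to0$ when $\alpha=q=3/4$. Then, when $\alpha=q=1/4$, it almost surely deploys the wrong label infinitely often.*

For agnostic data we must therefore aim for guarantees in expectation or at a prescribed confidence. We also need some restriction on how the rate changes.

**Theorem 3.2 (Drifting rates, agnostic data).** *In the one-point problem, fix $n$, $t$ and a learner that is not told the rates. There are $q$ and $\alpha_1,\ldots,\alpha_t\le3/4$ such that*
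$$\mathbb E\,\mathcal E(f_t)\ge\frac1{64\sqrt{n+t}}.$$

Here the oracle rate is of order $1/\sqrt{nt}$, so the gap is polynomial. The next section shows that this gap needs both drift and non-realizable data. Removing either one restores the oracle rate.

## 4 Negative Regularization Attains the Oracle Rates

For a sample $S$ collected while $g$ is deployed, let $L_S$ and $R_S$ be the empirical error and disagreement. Both of our learners use the objective
$$J_{S,\lambda}(f)=L_S(f)-\lambda R_S(f,g).\tag{2}$$

For realizable data, a weight just below one works at every contamination rate. Let $r=\lceil C_1d\rceil$ for a large absolute constant $C_1$. Let $g_0$ be the one-inclusion graph predictor (Haussler et al., 1994) trained on round $0$. Stage $k=0,1,\ldots$ of *Voted Retraining* is as follows.

1. Deploy $g_k$ and read examples in order. Block $S_1$ ends at the $r$-th visible mistake. The next block $S_2$ ends at the $2r$-th.
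2. For $i=1,2$, let $h_i$ minimize $J_{S_i,\lambda_i}$ over $\mathcal F$, with $\lambda_i=1-1/|S_i|$.
3. Set $g_{k+1}=\operatorname{Maj}(g_k,h_1,h_2)$. Discard the rest of the current round, and begin stage $k+1$ with the next round.

**Theorem 4.1 (Realizable data, arbitrary unknown rates).** *For every realizable $P$, every sequence of rates, and all $n\ge1$ and $t\ge0$, Voted Retraining satisfies*
$$\mathbb E L(f_t)\le\frac{Cd}{m_t}.$$

For a constant rate, this squares the bound of Amin et al. and removes its logarithms, without using $\alpha$. Together with Theorem 2.2, it shows that for $d\ge2$ the minimax error vanishes exactly when $\sum_t(1-\alpha_t)=\infty$.

For agnostic data, we estimate the weight. Wherever two classifiers disagree, exactly one of them is wrong. If each is deployed in turn, their rates of visible mistakes on that region therefore sum to $1-\alpha$.

A *calibrated phase* takes a set $V\subseteq\mathcal F$, a number of rounds $T$, and a confidence parameter $\ell\ge1$. It sets $\eta=c(d+\ell)/(nT)$ for a large absolute constant $c$.

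1. Deploy any $g\in V$ for $T$ rounds, obtaining a sample $S$.
2. Let $h\in V$ maximize $R_S(h,g)$, and call the maximum $\rho$. Deploy $h$ for $T$ rounds, obtaining $S'$.
3. Let $u$ be the total number of visible mistakes in $S$ and $S'$ with $g(x)\ne h(x)$, divided by $nT$.
4. If $u\rho<150\eta$, return $V'=V$. Otherwise set $\hat p=u/\rho$ and $\lambda=1-\hat p$, and return
$$V'=\Big\{f\in V:\ J_{S,\lambda}(f)\le\min_VJ_{S,\lambda}+30\sqrt{\hat p\eta}\Big\}.$$

The error in $\lambda$ scales as $1/\rho$. However, $\lambda$ multiplies a regularizer that is at most $\rho$ on $V$, so the two effects cancel. The learner can thus calibrate using only classifiers that are still candidates for the optimum.

**Theorem 4.2 (Agnostic data, constant unknown rate).** *The following learners are built from calibrated phases, deploy only members of $\mathcal F$, and are not told $\alpha$. Their guarantees hold for every $P$, every constant $\alpha\in[0,1]$, and every $n\ge1$.*

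1. *For each $\delta\in(0,1)$, there is a deterministic learner such that, with probability at least $1-\delta$, simultaneously for all $t\ge0$,*
$$\mathcal E(f_t)\le C\sqrt{\frac{d+\ln(\ln(t+3)/\delta)}{m_t}}.$$
2. *There is a randomized learner such that, for all $t\ge0$,*
$$\mathbb E\,\mathcal E(f_t)\le C\sqrt{\frac d{m_t}}.$$

Theorem 4.1 and the second part of Theorem 4.2 match Theorem 2.2 for every class with $d\ge2$, uniformly in $n$, $t$ and $\alpha$.

## 5 Related Work

**Performative Prediction.** Objective (2) follows the regularized retraining of Kabra and Patel (2024), with the sign reversed. The weight with which they reach the optimum depends on the parameters of the shift, and they do not study self-labeling or VC classes. Hardt (2026) identifies the strength of affine feedback from two distinct deployments, in population least squares. Our calibration uses the same principle. We add a choice of the two models that gives optimal finite-sample risk during deployment.

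**Synthetic Data.** Shumailov et al. (2024) describe the collapse of models trained on their own output. Amin et al. (2026) is the closest work to ours, and to our knowledge it has the best previous bounds for this process. For recursive estimation of discrete distributions, Kanabar and Gastpar (2025) find that hiding the origin of samples can greatly increase the minimax risk. Our results show that, at a constant rate, classification loses only a constant factor.

**Positive and Unlabeled Data.** Amin et al. observed that visible mistakes are positive examples of the deployed model's error set. They applied the learner of Liu et al. (2002), and step 2 of Voted Retraining is essentially that rule. Correcting a risk with a *known* noise rate is also standard (Elkan and Noto, 2008; Natarajan et al., 2013).

**Voting and Elimination.** Majority votes reduce the logarithmic overhead of ERM (Simon, 2015). Lemma E.1 extends the overlap argument of Aden-Ali et al. (2024) to hypotheses that make some training errors, using offset symmetrization (Liang et al., 2015). Our agnostic schedules borrow successive elimination (Even-Dar et al., 2006) and horizon-dependent confidence levels (Audibert and Bubeck, 2009). Theorem 2.2 adapts the constructions of Ehrenfeucht et al. (1989) and Devroye and Lugosi (1995). Theorem 3.1 is a change of measure in the style of Lai and Robbins (1985).

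## 6 Conclusion

Self-generated labels act as an unwanted proximal penalty. Subtracting it, with a weight chosen from the data, gives the same minimax rates as knowing which labels are real. Several questions remain.

- Can one learner attain both rates, adapting to the value of $\inf_{\mathcal F}L$?
- What is the exact agnostic rate under drift? The results of Section 3 concern $\{0,1\}$-valued classifiers, and classifiers that randomize each prediction may do better.
- Our guarantees are statistical. Can calibrated phases be implemented with few calls to an ERM oracle?

## A Standard Facts

**(F1)** For a class of sets of VC dimension at most $d$ and $k$ i.i.d. points, let $\Delta$ be the supremum of the absolute differences between empirical and true measure. There is an absolute constant $c_0$ such that
$$\mathbb E\Delta\le c_0\sqrt{d/k},\qquad \Pr\big(\Delta>c_0\sqrt{(d+\ell)/k}\big)\le e^{-\ell}\quad(\ell\ge0).$$
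This is the VC bound of Vershynin (2018, Section 8.3) combined with McDiarmid's inequality.

**(F2)** Let $Q\sim\mathrm{Bin}(N,p)$ with $p>0$. Bernstein's inequality gives $|Q-pN|\le\sqrt{2pN\ell}+\ell$ with probability at least $1-2e^{-\ell}$. Also, $\mathbb E[1/(Q+1)]\le1/((N+1)p)$.

**(F3)** On $n$ i.i.d. realizable examples, the one-inclusion graph predictor has expected error at most $Cd/n$ (Haussler et al., 1994).

## B Proof of Theorem 2.2

Write $m=m_t$ and let $x_1,\ldots,x_d$ be shattered. Synthetic labels are computed from earlier outputs. By induction, $f_t$ is therefore a function of the learner's coins, the points, the flags marking real examples, and the real labels.

*Part 1.* Give each of $x_1,\ldots,x_{d-1}$ mass $\beta=\min\{1/(d-1),1/(2m)\}$, and put the rest on $x_d$. Choose the target labels uniformly at random. Each $x_i$ with $i<d$ is absent from the real examples with probability at least $1-\beta m\ge1/2$. On that event, $f_t(x_i)$ is wrong with probability $1/2$. The average error is thus at least $(d-1)\beta/4\ge\frac1{16}\min\{1,d/m\}$.

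*Part 2.* Let $x$ be uniform on the $d$ points. Set $P(y^*=1\mid x_i)=\frac12+\sigma_i\gamma$, with uniform random signs $\sigma_i$ and $\gamma=\frac18\min\{1,\sqrt{d/m}\}$. For two sign vectors differing in one coordinate, the laws of the points, flags and real labels have KL divergence at most
$$\frac md\cdot\frac{4\gamma^2}{1/4-\gamma^2}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $f_t(x_i)$ differs from the Bayes label with average probability at least $1/4$. Each such error costs $2\gamma/d$, so the average excess risk is at least $\gamma/2$. ∎

## C Proof of Theorem 3.1

Call the instances $A$ (with $\alpha=q=1/4$) and $B$ (with $\alpha=q=3/4$). The probability of observing $y=1$ is as follows.

| | Round 0 | Model $0$ deployed | Model $1$ deployed |
|---|---|---|---|
| $A$ | $1/4$ | $3/16$ | $7/16$ |
| $B$ | $3/4$ | $3/16$ | $15/16$ |

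The likelihood ratio of $B$ to $A$ is at least $1/9$ for every label, and equals $1$ while model $0$ is deployed. Let $G_T$ be the event that $f_s=0$ for all $s\ge T$. Fix the learner's coins, sum over label histories, and then average over the coins. For $t\ge T$ this gives
$$\Pr_B(f_T=\cdots=f_t=0)\ge9^{-n(T+1)}\Pr_A(f_T=\cdots=f_t=0)\ge9^{-n(T+1)}\Pr_A(G_T).$$
Model $0$ has excess risk $1/2$ under $B$, so the left side tends to zero. Thus $\Pr_A(G_T)=0$ for every $T$. Since $0$ is the optimal label under $A$, the claim follows. ∎

## D Proof of Theorem 3.2

Let $q=\frac12\pm\gamma$ with $\gamma=1/(32\sqrt{n+t})$. Put $\varphi(v)=\sqrt2\cos(\pi v)\mathbf 1\{|v|\le1/2\}$, so that $\|\varphi\|_2=1$ and $\|\varphi'\|_2=\pi$. Draw $U_1,\ldots,U_t$ independently with density $\varphi^2$, and set $p_s=e^{U_s}/2\in[1/4,1]$.

In round $s\ge1$, reveal $\ln(p_sL(f_{s-1}))$ to the learner. Given this number and the past, the law of that round's labels does not depend on the sign. Given the past, the two laws of the revealed number are translates of $\varphi^2$ that differ by
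$$\Delta=\ln\frac{1+2\gamma}{1-2\gamma}\le5\gamma .$$
Their Hellinger affinity is
$$1-\tfrac12\|\varphi-\varphi(\cdot-\Delta)\|_2^2\ge1-\tfrac12\pi^2\Delta^2\ge1-125\gamma^2 .$$
Each label in round $0$ has affinity $\sqrt{1-4\gamma^2}\ge1-4\gamma^2$. Integrating out the rounds from last to first shows that the two transcripts have affinity at least $1-125\gamma^2(n+t)\ge7/8$.

Their total variation distance is therefore at most $\sqrt{1-(7/8)^2}<1/2$. So $f_t$ is wrong with average probability at least $1/4$, at a cost of $2\gamma$. Some fixed sign and fixed sequence of rates then give expected excess risk at least $\gamma/2$. ∎

## E Proof of Theorem 4.1

We first show that each stage divides the expected error by four. We then bound the number of real examples that the stages consume.

**Lemma E.1 (Overlap).** *Let $X_1,\ldots,X_w$ be i.i.d. from $\nu$. Let $A$ be a random member of a countable class of sets of VC dimension at most $d$, depending arbitrarily on the $X_i$. Suppose $\mathbb E\,\#\{i:X_i\in A\}\le\kappa$, and put $q(x)=\Pr(x\in A)$. Then $w\int q^2\,d\nu\le C(\kappa+d)$.*

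*Proof.* Fix a measurable set $G$ and put $v=w\nu(G)$. Let $B$ range over the intersections of $G$ with members of the class. Write $N(B)$ for the number of sample points in $B$, and $N'(B)$ for the same count on an independent sample. Since $N'-3N=2(N'-N)-(N'+N)$, symmetrization with uniform signs $\sigma_i$ gives
$$\mathbb E\sup_B[w\nu(B)-3N(B)]\le\mathbb E\sup_B[N'(B)-3N(B)]\le2\,\mathbb E\sup_B\sum_i(2\sigma_i-1)\mathbf 1_B(X_i).$$
We have $\mathbb Ee^{(2\sigma_i-1)/2}=e^{-1/2}\cosh1\le1$. Given the sample, the last supremum therefore has mean at most twice the logarithm of the number of traces on the sample. Sauer's lemma bounds that number by $(e(1+N(G)/d))^d$. Jensen's inequality and $\ln(1+z)\le3z^{1/3}$ now give
$$\mathbb E\sup_B[w\nu(B)-3N(B)]\le4d+12d^{2/3}v^{1/3}.$$
Take $G=\{q\ge z\}$ for $z\in(0,1]$. Then
$$zv\le w\,\mathbb E\nu(A\cap G)\le3\kappa+4d+12d^{2/3}v^{1/3},$$
so $v\le C(\kappa+d)z^{-3/2}$. The lemma follows from $\int q^2d\nu=\int_0^12z\,\nu(q\ge z)\,dz$. ∎

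Fix $t$, and let $\mu$ be the law of $x$. We may set $p_s=1$ for $s>t$, since this does not affect $f_t$. Every stage whose model has positive error then ends almost surely.

Let $\xi_k=L(g_k)$, and let $\mathcal G_k$ be the history, including the hidden flags, at the start of stage $k$. Let $W_k$ be the number of real examples in the two blocks of that stage. If $\xi_k=0$, set $\xi_j=W_j=0$ for all $j\ge k$.

**Lemma E.2 (Contraction).** *If $C_1$ is large enough, then for every $a\ge0$,*
$$\mathbb E[\xi_{k+1}\mathbf 1\{W_k\ge a\}\mid\mathcal G_k]\le\tfrac14\xi_k\sqrt{\Pr(W_k\ge a\mid\mathcal G_k)}.$$
*In particular, $\mathbb E[\xi_{k+1}\mid\mathcal G_k]\le\xi_k/4$.*

*Proof.* Condition on $\mathcal G_k$. Write $M=\{g_k\ne f^*\}$ and $\xi=\mu(M)$, which we may assume is positive. Put $\theta=\sqrt{d/r}\le1$ and $A_i=\{h_i\ne g_k\}$. The sets $\{f\ne g_k\}$, $f\in\mathcal F$, form a class of VC dimension $d$ that contains $M$.

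*Step 1: the regularized minimizer.* For $A=\{f\ne g_k\}$, counting points with multiplicity,
$$|S_i|\big(J_{S_i,\lambda_i}(f)-L_{S_i}(g_k)\big)=\frac{|A\cap S_i|}{|S_i|}-2\,\#\{\text{visible mistakes of }S_i\text{ in }A\}.$$
The first term lies in $[0,1]$, and $M$ contains all $r$ visible mistakes. Hence $A_i$ contains them all, and $|A_i\cap S_i|\le|M\cap S_i|$. The last inequality is equivalent to
$$|(A_i\setminus M)\cap S_i|\le|(M\setminus A_i)\cap S_i|.\tag{3}$$
The vote flips $g_k$ exactly on $A_1\cap A_2$, so
$$\xi_{k+1}\le\mu(M\setminus A_1)+\mu(M\setminus A_2)+\mu((A_1\cap A_2)\setminus M).\tag{4}$$

*Step 2: conditioning on the pattern.* Let $\Pi$ record, for each example from the start of the stage onward, whether it lies in $M$ and whether it is real. Then $\Pi$ determines $W_k$ and the block boundaries. It also determines the numbers $u_i\ge r$ and $w_i$ of points of $S_i$ inside and outside $M$. Given $\Pi$, the points are independent, each with law $\mu(\cdot\mid M)$ or $\nu=\mu(\cdot\mid M^c)$. In particular, $A_1$ and $A_2$ are conditionally independent.

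Apply (F1) to the $r$ visible mistakes, all of which lie in $A_i$. This gives
$$\mathbb E[\mu(M\setminus A_i)\mid\Pi]\le c_0\theta\xi.$$
Applying (F1) also to all $u_i$ points in $M$ shows that the right side of (3) has conditional mean at most $2c_0\theta u_i$.

If $\xi=1$, the last term of (4) vanishes. Otherwise, put $q_i(x)=\Pr(x\in A_i\mid\Pi)$ and $I_i=\int q_i^2d\nu\le1$. That term has conditional mean
$$(1-\xi)\int q_1q_2\,d\nu\le\tfrac12(1-\xi)(I_1+I_2).$$
Lemma E.1, inequality (3) and $d\le\theta u_i$ give $w_iI_i\le C\theta u_i$. Put $Y_i=(u_i/|S_i|-\xi)_+$. Since $1-\xi\le w_i/|S_i|+Y_i$,
$$(1-\xi)I_i\le C\theta\frac{u_i}{|S_i|}+Y_i\le C\theta\xi+CY_i .$$
Altogether,
$$\mathbb E[\xi_{k+1}\mid\Pi]\le C\theta\xi+C(Y_1+Y_2).\tag{5}$$

*Step 3: the random block lengths.* We now average over $\Pi$. From the start of block $i$, the indicators of $x\in M$ are i.i.d. Bernoulli$(\xi)$. Let $N_u$ be the position of the $u$-th success. The block ends in a success, so $|S_i|=N_{u_i}$.

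Given $N_u,N_{u+1},\ldots$, the first $u-1$ successes form a uniform subset of the first $N_u-1$ trials. Thus $H_u=(u-1)/(N_u-1)$ is the conditional probability that the first trial succeeds, and $(H_u)_{u\ge r}$ is a reverse martingale with mean $\xi$. Considering the first two trials gives
$$\mathbb E\frac{(r-1)(r-2)}{(N_r-1)(N_r-2)}=\xi^2,\qquad\text{so}\qquad\mathbb EH_r^2\le\frac{r-1}{r-2}\xi^2 .$$
Doob's inequality yields $\|\sup_{u\ge r}|H_u-\xi|\|_2\le2\xi/\sqrt{r-2}$. Since $u/N_u\le\frac r{r-1}H_u$ for $u\ge r$, we obtain $\|Y_i\|_2\le C\xi/\sqrt r\le C\theta\xi$.

By (5), $\|\mathbb E[\xi_{k+1}\mid\Pi]\|_2\le C\theta\xi$, which is at most $\xi/4$ for large $C_1$. As $W_k$ is determined by $\Pi$, Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 4.1.* Write $m=m_t$, and let $Q$ be the number of real examples through round $t$. Chebyshev's inequality gives $\Pr(Q<m/2)\le4/m$.

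Suppose stage $k$ is the one in progress in round $t+1$, and $\xi_k>0$. Round $0$ has $n$ examples, and each completed stage discards at most $n$. Hence
$$Q\le n(k+1)+\sum_{j\le k}W_j.$$
If $Q\ge m/2$, then either $n(k+1)\ge m/4$, or $W_{k-i}\ge m2^{-i-3}$ for some $0\le i\le k$. Therefore
$$\mathbb EL(f_t)\le\frac4m+\sum_{k\ge0}\frac{4n(k+1)}m\,\mathbb E\xi_k+\sum_{i,j\ge0}\mathbb E\big[\xi_{j+i}\mathbf 1\{W_j\ge m2^{-i-3}\}\big].\tag{6}$$
Lemma E.2 and (F3) give $\mathbb E\xi_k\le4^{-k}Cd/n$, so the first sum is at most $Cd/m$.

Given $\mathcal G_j$ with $\xi_j>0$, the variable $W_j$ is a sum of $2r$ geometric variables. Each has fourth moment at most $24/\xi_j^4$. Minkowski's and Markov's inequalities give
$$\Pr(W_j\ge a\mid\mathcal G_j)\le\big(5r/(a\xi_j)\big)^4.$$
Put $z_i=40\cdot2^ir/m$. Iterating Lemma E.2 bounds the $(i,j)$ term of (6) by
$$4^{-i}\,\mathbb E\big[\xi_j\min\{1,(z_i/\xi_j)^2\}\big].$$
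For $i=0$, this uses only that a probability is at most its square root.

For $v>0$, apply the contraction from the first stage with $\xi_j\le v$ onward. This gives $\mathbb E\sum_j\xi_j\mathbf 1\{\xi_j\le v\}\le4v/3$. Since $\min\{1,(z/\xi)^2\}=\int_z^\infty2z^2v^{-3}\mathbf 1\{\xi\le v\}\,dv$, it follows that
$$\mathbb E\sum_j\xi_j\min\{1,(z/\xi_j)^2\}\le3z .$$
The last sum in (6) is thus at most $\sum_i3\cdot4^{-i}z_i=240r/m\le Cd/m$. ∎

## F Proof of Theorem 4.2

Write $p=1-\alpha$. If $p=0$, no visible mistake occurs after round $0$, and both learners below retain their round-$0$ guarantees. We therefore assume $p>0$.

**Lemma F.1 (One phase).** *Condition on the history before a calibrated phase. There is a random variable $s\ge1$ with $\Pr(s>z)\le7e^{-\ell-(z-1)}$ for all $z\ge1$ such that, writing $\varepsilon=\sqrt{s\eta/p}$:*

1. *Every $f\in V'$ has $L(f)\le\inf_VL+57\varepsilon$.*
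2. *If $s=1$, then $\inf_{V'}L=\inf_VL$.*

*Proof.* Let $\hat a(f)$ be the fraction of $S$ with $f\ne g$ and $y\ne g$. Let $\hat a'$ be the fraction of $S'$ with $h\ne g$ and $y\ne h$. Their population values are
$$a(f)=p\,P(f\ne g,\ y^*\ne g),\qquad a'=p\,P(h\ne g,\ y^*\ne h).$$
We have $u=\hat a(h)+\hat a'$ and $a(h)+a'=pR(h,g)$. Moreover,
$$p(L(f)-L(g))=pR(f,g)-2a(f),\qquad J_{S,\lambda}(f)-L_S(g)=(1-\lambda)R_S(f,g)-2\hat a(f).\tag{7}$$
Let $s\ge1$ be the smallest number for which
$$\sup_{f\in\mathcal F}|R_S(f,g)-R(f,g)|\le\sqrt{s\eta},\qquad\max\Big\{\sup_{f\in\mathcal F}|\hat a(f)-a(f)|,\ |\hat a'-a'|\Big\}\le\sqrt{ps\eta}+s\eta .$$

*Tail of $s$.* Put $N=nT$, $\ell'=\ell+z-1$ and $D=d+\ell'\le z(d+\ell)$. Only real examples contribute to $\hat a$. Condition on their number $Q$, apply (F1), and then apply (F2) to $Q$. With probability at least $1-3e^{-\ell'}$,
$$\sup_f|\hat a(f)-a(f)|\le\frac{c_0\sqrt{QD}+|Q-pN|}N\le(c_0+2)\Big(\sqrt{\frac{pD}N}+\frac DN\Big).$$
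The same bound holds for $\hat a'$, conditionally on $S$. One more use of (F1) handles $R_S$. Taking $c=(c_0+2)^2$ proves the tail bound.

*Case $\varepsilon>1$.* Claim 1 is trivial. If $s=1$, then $p<\eta$, so $u\rho\le u<5\eta$ and $V'=V$.

*Case $\varepsilon\le1$.* The error of $R_S$ is at most $\varepsilon$, and the errors of $\hat a$ and $\hat a'$ are at most $2p\varepsilon$. Hence
$$|u-p\rho|\le5p\varepsilon.\tag{8}$$
Suppose for the moment that $u\rho\ge150\eta$ and $\rho\ge10\varepsilon$. Then $|\hat p-p|\le5p\varepsilon/\rho\le p/2$. Since $R_S(f,g)\le\rho$ on $V$, (7) gives, for all $f\in V$,
$$\big|J_{S,\lambda}(f)-L_S(g)-p(L(f)-L(g))\big|\le5p\varepsilon+p\varepsilon+4p\varepsilon=10p\varepsilon.\tag{9}$$

For claim 1, first let $\rho<15\varepsilon$. Then every $f\in V$ has $R(f,g)\le16\varepsilon$, so risks in $V$ differ by at most $32\varepsilon$. If instead $\rho\ge15\varepsilon$, then (8) gives $u\rho\ge150p\varepsilon^2\ge150\eta$, so (9) applies. The threshold $30\sqrt{\hat p\eta}$ is at most $37p\varepsilon$. Every retained $f$ therefore has $L(f)\le\inf_VL+57\varepsilon$.

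For claim 2, let $s=1$. We may assume $u\rho\ge150\eta$, since otherwise $V'=V$. By (8), $\rho(\rho+5\varepsilon)\ge150\varepsilon^2$, so $\rho\ge10\varepsilon$ and (9) applies. The threshold is at least $21p\varepsilon$. Thus every $f\in V$ with $L(f)\le\inf_VL+\varepsilon$ is retained. ∎

**Chaining phases.** Phase $0$ uses the clean batch. With $\eta_0=c(d+\ell_0)/n$, it returns the set $V_0$ of classifiers whose empirical error is within $3\sqrt{\eta_0}$ of the minimum. Let $s_0\ge1$ be the smallest number such that all empirical errors are accurate to $\sqrt{s_0\eta_0}$.

By (F1), $s_0$ has the tail bound of Lemma F.1. Every member of $V_0$ has excess risk at most $5\sqrt{s_0\eta_0}$. If $s_0=1$, every classifier with excess risk at most $\sqrt{\eta_0}$ is retained. So the conclusions of Lemma F.1 hold for phase $0$, with $V=\mathcal F$ and $T=1$.

Phase $j\ge1$ maps $V_{j-1}$ to $V_j$. Telescoping the infima shows that every $f\in V_j$ satisfies
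$$\mathcal E(f)\le X_j:=57\varepsilon_j+57\sum_{i<j}\varepsilon_i\mathbf 1\{s_i>1\}.\tag{10}$$

### Part 1

Run the phases consecutively with $T_j=2^j$ and $\ell_j=\ln(14(j+1)^2/\delta)$. Since $\sum_{j\ge0}7e^{-\ell_j}<\delta$, all $s_j$ equal $1$ with probability at least $1-\delta$.

If round $t+1$ lies in phase $j+1$, then $f_t\in V_j\subseteq V_0$ and $2^{j+2}-4\le t<2^{j+3}$. On the event above,
$$\mathcal E(f_t)\le C\min\Big\{\sqrt{\frac{d+\ell_0}n},\ \sqrt{\frac{d+\ell_j}{pn2^j}}\Big\}\le C\sqrt{\frac{d+\ell_j}{m_t}}.$$
The claim follows because $j+1\le C\ln(t+3)$.

### Part 2

The learner restarts the phases periodically, so that an early failure is not permanent. It runs the inaccurate early phases on only a small random fraction of rounds. It also postpones all phases until the visible mistakes indicate that enough real data has arrived.

**The learner.** Let $g_0$ be an ERM on the first $\lceil n/2\rceil$ examples of round $0$. Let $Z_0$ count its mistakes on the remaining examples of that round. The *default model* is initially $g_0$.

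Divide rounds $1,2,\ldots$ into epochs $K=1,2,\ldots$. Epoch $K$ consists of two windows of $4^K2^j$ rounds for each $j=1,\ldots,K$, in that order. Let $t_K$ be its last round, with $t_0=0$. Then $8^K\le t_K\le5\cdot8^K$ for $K\ge1$. In each window of index $j$, an independent uniform subset of $8^j$ rounds is marked *active*.

Epoch $K$ is *live* if more than $Z_0$ visible mistakes occurred in rounds $1,\ldots,t_{K-1}$. A live epoch proceeds as follows.

- It runs phases $0,\ldots,K$ afresh, with $T_j=8^j$ and $\ell_j=1+4(K-j)$. Phase $0$ reuses round $0$.
- Phase $j\ge1$ deploys $g$ in the active rounds of its first window, and $h$ in the active rounds of its second.
- At the end of the epoch, a member of $V_K$ becomes the default model.

In all other rounds, the learner deploys the default model.

**Waiting for real data.** Let $Z(t)$ count the real examples in rounds $1,\ldots,t$ that $g_0$ misclassifies. Only $g_0$ is deployed before the first live epoch, and all later epochs are live. Hence epoch $K$ is live exactly when $Z(t_{K-1})>Z_0$.

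Put $L_0=L(g_0)$. Given $g_0$, the variables $Z(t)\sim\mathrm{Bin}(nt,pL_0)$ and $Z_0\sim\mathrm{Bin}(\lfloor n/2\rfloor,L_0)$ are independent. For $L_0>0$ and $t\ge1$, (F2) gives the conditional bounds
$$\Pr(Z(t)>Z_0)\le\mathbb E\frac{Z(t)}{Z_0+1}\le2pt,\qquad\Pr(Z(t)\le Z_0)\le\mathbb E\frac{Z_0+1}{Z(t)+1}\le\frac{nL_0+1}{pntL_0}.\tag{11}$$
If $L_0=0$, then $Z(t)=0$ and $\mathcal E(g_0)=0$. We always have $\mathcal E(g_0)\le L_0$, and (F1) gives $\mathbb E\,\mathcal E(g_0)\le C\sqrt{d/n}$. It follows that
$$\mathbb E\big[\mathcal E(g_0)\mathbf 1\{Z(t)\le Z_0\}\big]\le C\sqrt{d/n}\,\min\{1,1/(pt)\}.\tag{12}$$

**Accuracy within an epoch.** Put
$$\bar\varepsilon_K=\sqrt{\frac d{pn8^K}},\qquad B_K=\sqrt{\frac d{n(1+p8^K)}}.$$
If epoch $K$ is not live, define $s_0$ as before and set $s_j=1$ for $j\ge1$. The tail bounds then hold unconditionally. They give $\mathbb Es_j\le4$ and $\mathbb E[s_j\mathbf 1\{s_j>1\}]\le14e^{-\ell_j}$. Since $\sqrt8<3$,
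$$\sqrt{\eta_j/p}\le C\sqrt{1+K-j}\;8^{(K-j)/2}\,\bar\varepsilon_K\le C3^{K-j}\bar\varepsilon_K .$$
Minkowski's inequality applied to (10) now gives
$$\|X_j\|_2\le C3^{K-j}\bar\varepsilon_K+C\sum_{i<j}(3e^{-2})^{K-i}\bar\varepsilon_K\le C3^{K-j}\bar\varepsilon_K .$$
By (11), epoch $K$ is live with probability at most $\min\{1,2p8^K\}$. Cauchy–Schwarz therefore yields
$$\mathbb E\big[X_j\mathbf 1\{\text{epoch }K\text{ is live}\}\big]\le C3^{K-j}B_K.\tag{13}$$
This step needs no independence between liveness and round $0$.

**Accuracy in a given round.** Let round $t+1$ lie in a window of index $j$ in epoch $K$. All deployed models belong to $\mathcal F$, so their excess risks are nonnegative. There are three contributions to $\mathbb E\,\mathcal E(f_t)$.

1. *The epoch is live and the round is active.* Then $f_t\in V_{j-1}$. The round is active with probability $4^{j-K}$, independently of liveness and of $X_{j-1}$. By (13), the contribution is at most $C4^{j-K}3^{K-j+1}B_K\le CB_K$.
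2. *The default model is used, and epoch $K-1$ was live.* Applying (13) to the last phase of that epoch bounds the contribution by $CB_{K-1}\le CB_K$.
3. *The default model is used, and no earlier epoch was live.* Then $f_t=g_0$. For $K\le2$, the contribution is at most $C\sqrt{d/n}\le CB_K$. For $K\ge3$, we have $Z(t_{K-2})\le Z_0$ and $t_{K-2}\ge8^{K-2}$, so (12) bounds it by $CB_K$.

Finally, $t<5\cdot8^K$ implies $B_K\le\sqrt{5d/m_t}$. Hence $\mathbb E\,\mathcal E(f_t)\le C\sqrt{d/m_t}$. ∎
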